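# Time-Varying Model Averaging for Vector Autoregressions: Optimality Down to a Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

SUMMARY

This paper sharpens the optimality theory for the time-varying model averaging (TVMA) method of Sun, Chen & Gao (2025). The method combines local linear fits of vector autoregressions of orders $1,\dots,S$, computed from $T$ observations with bandwidth $l$. The existing theorem needs an approximation error of larger order than $S^2(Tl)^{1/2}$. We prove that, once the penalty is calibrated to the kernel, an oracle risk of larger order than $\ln(Tl)$ is enough. The result covers smooth, stable time-varying VAR($\infty$) processes whose martingale difference innovations have more than four moments. It allows $S$ to be nearly as large as $\min\{(Tl)^{1/2},l^{-2}\}$, provided that smoothing bias does not dominate. No rule based on local observations can lower the logarithmic threshold. When the coefficients decay polynomially, $S$ is large enough and smoothing bias is negligible, the calibration is also necessary. Under a further slow-variation condition, a quadratic correction makes the weights optimal for predicting an independent realization at the end of the sample.

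KEY WORDS: Asymptotic optimality; Local stationarity; Oracle inequality; Penalty calibration

JEL Classification codes: C52, C53.

# 1 Introduction

Vector autoregressions (VARs) with smoothly changing coefficients are a common description of economic systems that evolve (Gao et al., 2024). Only about $Tl$ observations are informative about a given date, so the choice of lag order matters more than it does under stationarity. Model averaging replaces this choice by a weighted combination (Hansen, 2007; Liao et al., 2019), and Sun et al. (2021, 2023) let the weights depend on time. Sun, Chen & Gao (2025), hereafter SCG, introduce a penalized local criterion for time-varying VARs. Li et al. (2026) develop a related method for network VARs.

The main theorem of SCG states that their weights asymptotically attain the smallest local loss on the simplex. It assumes that the approximation error of every combination of candidates is of larger order than $S^2(Tl)^{1/2}$. The estimation error is at most of order $S$, so in that regime the largest candidate is already optimal by itself. The theorem leaves open the case where bias and variance must be balanced, which is where averaging nested models can improve on selecting one of them (Peng & Yang, 2022).

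More is known when the parameters are constant. For fixed-design regression with sub-Gaussian errors, Peng et al. (2025) prove that Mallows averaging is risk optimal over the simplex. With $S$ consecutive nested models, their condition requires an oracle risk of larger order than $(\ln S)^3$ at least. In the same setting, Peng (2026) bounds the excess loss by order $S$ for general affine estimators. For autoregressions with constant coefficients, see Shibata (1980) and Ing & Wei (2005) on selection, and Lin (2023) on averaging.

Three obstacles prevent a transfer of these results to TVMA. First, local linear smoothers of different orders are not nested projections. Second, each innovation enters the later regressors in its own estimation window. Third, only low-order moments are available. We deal with them by expanding all candidates in one coordinate system and bounding the remainders pathwise. The contributions are as follows.

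(i). For nested lag orders and under the primitive conditions of Section 3.1, we reduce the threshold for optimality from $S^2(Tl)^{1/2}$ to $\ln(Tl)$. The candidates, loss and weight set are those of SCG, and only the value of the tuning parameter changes. The candidates need not be misspecified.

(ii). We show that the threshold is sharp among rules that use local data. When smoothing bias is negligible, we also show that a penalty which stays away from the calibrated value can be optimal only if averaging gains nothing over selection.

(iii). We show that optimality for the window-averaged loss need not carry over to the coefficients used at the forecast origin. Under a slow-variation condition, we give a correction that restores it.

Several devices are borrowed. Cumulative weights for nested models appear in Hansen (2014), and slight inflation of an unbiased penalty in Cavalier & Tsybakov (2001). Our pathwise bound is a discrete form of the inequality of Young (1936). The lower bound combines the method of Assouad (1983) with an observation of Xu & Zhang (2024), made for a true regression of fixed dimension: the loss oracle profits from tiny weights on underfitted models.

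Section 2 describes the method and the calibration, and Section 3 gives the main results. Section 4 treats the forecast origin, and Section 5 concludes. Appendices A, B and C contain the proofs.

# 2 Time-varying model averaging

## 2.1 Model framework

Let $K$ be fixed and $\tau_r=r/T$. The $K$-dimensional series is the solution, bounded in $L^2$, of

$$y_r=\mu_r+\epsilon_r,\qquad \mu_r=a(\tau_r)+\sum_{j\ge1}A_j(\tau_r)y_{r-j},\qquad \epsilon_r=\omega(\tau_r)u_r,\qquad r\le T. \tag{2.1}$$

All coefficient functions are constant for $\tau\le0$, and $\Sigma_r=\omega(\tau_r)\omega(\tau_r)'$. We observe $y_1,\dots,y_T$.

For a kernel $k$, put $n=Tl$, $k_{qr}=k((q-r)/n)$ and $\phi_{qr}=(1,(q-r)/n)'$. Sums over dates run from $S+1$ to $T$. The date of interest $t$ is any sequence in that range, including $t=T$.

Candidate $s\in\{1,\dots,S\}$ uses $z^{(s)}_{q-1}=(1,y_{q-1}',\dots,y_{q-s}')'$. At date $r$, regress $y_q$ on $\phi_{qr}\otimes z^{(s)}_{q-1}$ by least squares with weights $k_{qr}$. Let $\widehat A^{(s)}(\tau_r)$ be the coefficient of $z^{(s)}_{q-1}$, and set $\widehat\mu^{(s)}_r=\widehat A^{(s)}(\tau_r)'z^{(s)}_{r-1}$. For $w$ in the simplex $\mathcal W\subset\mathbb R^S$, whose vertices are $e_1,\dots,e_S$, define

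$$\widehat\mu_r(w)=\sum_{s=1}^Sw^{(s)}\widehat\mu_r^{(s)},\qquad d(w)=\sum_{s=1}^Sw^{(s)}s .$$

## 2.2 Calibrated time-varying weight choice criterion

Write $\bar k_t=\sum_rk_{rt}$ and $\widehat\Sigma_t=\bar k_t^{-1}\sum_rk_{rt}(y_r-\widehat\mu_r^{(S)})(y_r-\widehat\mu_r^{(S)})'$. The feasible criterion of SCG is

$$\mathrm{TVMA}^F_{t,T}(w)=\sum_rk_{rt}\{y_r-\widehat\mu_r(w)\}'\widehat\Sigma_t^{-1}\{y_r-\widehat\mu_r(w)\}+\lambda_TK^2d(w), \tag{2.2}$$

where $\lambda_T$ is non-random. Let $\widehat w_t^F$ be any minimizer over $\mathcal W$. The proofs show that all the inverses involved exist with probability tending to one.

The calibration uses the weights of the scalar local linear smoother. Let $H_r=\sum_qk_{qr}\phi_{qr}\phi_{qr}'$ and $\psi_{rq}=k_{qr}H_r^{-1}\phi_{qr}$, and let $\kappa_{rq}$ be the first entry of $\psi_{rq}$. Define

$$\lambda_t^*=2\sum_rk_{rt}\kappa_{rr},\qquad \nu_t=\sum_rk_{rt}\sum_q\kappa_{rq}^2 .$$

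Whereas SCG let $\lambda_T$ diverge, we propose

$$\lambda_T=\lambda_t^*+(\ln n)^{-1/2}. \tag{2.3}$$

This value does not depend on the data. If $S+2n<t\le T-2n$, then $\lambda_t^*=2k(0)$, which is $3/2$ for the Epanechnikov kernel.

# 3 Asymptotic properties

## 3.1 Asymptotic optimality

We use the local loss of SCG,

$$L_{t,T}(w)=\sum_rk_{rt}\{\mu_r-\widehat\mu_r(w)\}'\Sigma_t^{-1}\{\mu_r-\widehat\mu_r(w)\}.$$

Let $\|\cdot\|$ be the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm. Limits are taken as $T\to\infty$, and $c,C$ are generic positive constants. Define

$$\beta_s=\sum_rk_{rt}\sum_{j>s}\|A_j(\tau_r)\|^2,\qquad \rho_{t,T}=\min_{1\le s\le S}(s+\beta_s).$$

The quantity $\rho_{t,T}$ balances variance and truncation bias, and gives the order of the oracle risk. The process may depend on $T$ as long as the constants below do not.

**Condition (H.1).** *The sequence $u_r$ is adapted to a filtration $\mathcal F_r$, with $E(u_r|\mathcal F_{r-1})=0$, $E(u_ru_r'|\mathcal F_{r-1})=I_K$ and $\sup_rE\|u_r\|^{2p}\le C$ for some $p>2$.*

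**Condition (H.2).** *The functions $a$, $\omega$ and $A_j$ are twice continuously differentiable on $[0,1]$. The functions $a$ and $\omega$, their first two derivatives, and $\omega^{-1}$ are bounded by $C$. For some $\alpha\in(1/2,1]$,*

$$\sum_{j\ge1}\sup_\tau\{j^\alpha\|A_j(\tau)\|+\|\dot A_j(\tau)\|+\|\ddot A_j(\tau)\|\}\le C.$$

*Moreover, $\{I_K-\sum_jA_j(\tau)z^j\}^{-1}=\sum_{i\ge0}\Psi_i(\tau)z^i$ for $|z|\le1$, with $\sup_\tau\sum_i\|\Psi_i(\tau)\|\le C$.*

**Condition (H.3).** *The kernel is a symmetric density supported on $[-1,1]$ and Lipschitz on that interval. Also, $n\to\infty$, $S\to\infty$ and $(S^2/n+Sl^2)(\ln n)^c\to0$ for every $c>0$.*

**Condition (H.4).** $Tl^5=O(\rho_{t,T})$.

**Condition (H.5).** $\rho_{t,T}/\ln n\to\infty$.

**Remark 1.** *The innovations and kernels are those of SCG, and the uniform kernel is allowed. For a process that does not depend on $T$, the last part of (H.2) follows from the usual root condition, by Wiener's lemma and compactness. Condition (H.4) lets the smoothing bias be as large as the oracle risk, and always holds for $l\propto T^{-1/5}$. No convergence rate is assumed for $\widehat A^{(s)}$ or $\widehat\Sigma_t$.*

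**Theorem 1.** *Let (H.1)–(H.4) hold and $\lambda_T\ge\lambda_t^*+(\ln n)^{-1/2}$. Suppose that either (a) $\lambda_T-\lambda_t^*\to0$, as in (2.3), or (b) $S\lambda_T/\rho_{t,T}\to0$. Then, for every fixed $\eta>0$,*

$$L_{t,T}(\widehat w_t^F)\le(1+\eta)\inf_{w\in\mathcal W}L_{t,T}(w)+O_p(\ln n). \tag{3.1}$$

*If (H.5) also holds, then $c\rho_{t,T}\le\inf_wL_{t,T}(w)\le C\rho_{t,T}$ with probability tending to one, and*

$$\frac{L_{t,T}(\widehat w_t^F)}{\inf_{w\in\mathcal W}L_{t,T}(w)}\xrightarrow{p}1. \tag{3.2}$$

Case (a) is the main result. Inequality (3.1) puts no lower bound on the oracle risk, so it also covers finite-order processes. Case (b) connects the theorem with earlier work.

**Remark 2.** *Let $\xi_{t,T}$ be the minimal expected loss of SCG, in which each estimate is replaced by its limit, the projection coefficient of the stationary process frozen at $\tau_r$. Appendix B shows that $\xi_{t,T}\le C(1+\beta_S)\le C\rho_{t,T}\le Cn$. SCG assume $\lambda_T\to\infty$, $S\lambda_T/\xi_{t,T}\to0$ and $S^4n/\xi_{t,T}^2\to0$. They also take the smoothing bias to be dominated by the variance, that is, $Tl^5=O(S)$.*

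*These assumptions give $S=o(n^{1/4})$ and $Sl^2=o(n^{-1/8})$, and hence (H.3)–(H.5) and case (b). For processes satisfying (H.1)–(H.2), Theorem 1 therefore contains their Theorem 1 for nested candidates. In their regime, (3.2) also holds with $e_S$ in place of $\widehat w_t^F$.*

**Remark 3.** *Suppose that $\|A_j(\tau)\|\asymp j^{-2}$ and $l\propto T^{-1/5}$. The assumptions of SCG force $S=o(n^{1/10})$, and the smallest attainable loss is then of larger order than $n^{7/10}$. Theorem 1 permits $S\asymp n^{1/3}$. The calibrated weights then attain an oracle loss of order $n^{1/4}$, with leading constant one.*

## 3.2 Sharpness of the threshold

Call a weight rule *local* if it depends only on the observations $y_r$ with $|r-t|\le3n$. For large $T$, the minimizer of (2.2) is local whatever the value of $\lambda_T$.

**Theorem 2.** *Let $K=1$, and suppose that (H.3) holds, $S/\ln n\to\infty$ and $Tl^5=O(\ln n)$. For every $M>0$ there are $c>0$ and finite families $\mathcal P_T$ of stationary Gaussian autoregressions with the following properties. For large $T$, their members satisfy (H.1), (H.2) and (H.4) with common constants, and $M\ln n\le\rho_{t,T}\le(M+1)\ln n$. Every local rule $\widetilde w\in\mathcal W$ satisfies*

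$$\liminf_{T\to\infty}\max_{P\in\mathcal P_T}P\Big\{L_{t,T}(\widetilde w)\ge(1+c)\inf_{w\in\mathcal W}L_{t,T}(w)\Big\}\ge c.$$

Thus (H.5) cannot be weakened to $\rho_{t,T}\ge M\ln n$, however large $M$ is. This remains so if the penalty is changed or replaced by local cross-validation.

## 3.3 Necessity of the calibration

The next result refers to polynomial decay in the following sense: for some $\theta>0$,

$$\sum_{j>s}\|A_j(\tau)\|^2\asymp s^{-\theta}\ \text{ uniformly in }s\ge1\text{ and }\tau,\qquad S\ge n^{1/(1+\theta)}. \tag{3.3}$$

**Theorem 3.** *Let (H.1)–(H.5) hold with $Tl^5=o(\rho_{t,T})$.*

*(i) If $\liminf|\lambda_T-\lambda_t^*|>0$ and (3.2) holds, then $\min_sL_{t,T}(e_s)/\inf_wL_{t,T}(w)\xrightarrow{p}1$.*

*(ii) Under (3.3), property (3.2) implies $\lambda_T-\lambda_t^*\to0$.*

*(iii) Under (3.3), if $\lambda_T\to\infty$ and $\lambda_T=o(n)$, then the ratio in (3.2) lies between $c\lambda_T^{\theta/(1+\theta)}$ and $C\lambda_T^{\theta/(1+\theta)}$ with probability tending to one.*

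The simulations of SCG use $\lambda_T=2\ln(Tl)$. Under the conditions of part (iii), this choice loses a factor of order $\{\ln(Tl)\}^{\theta/(1+\theta)}$. Diverging penalties remain useful for concentrating the weights on a true finite-order model, which is a different aim.

# 4 TVMA at the forecast origin

A forecast made at $T$ uses only the coefficients estimated at $T$, whereas $L_{T,T}$ averages over a window. Following Shibata (1980), we assess those coefficients on an independent copy $y^\dagger$ of the process:

$$L^\circ_{t,T}(w)=\bar k_t\,E^\dagger\Big\|\Sigma_t^{-1/2}\Big\{\mu_t^\dagger-\sum_sw^{(s)}\widehat A^{(s)}(\tau_t)'z^{(s)\dagger}_{t-1}\Big\}\Big\|^2 .$$

Here $E^\dagger$ integrates over the copy only. Apart from the factor $\bar k_t$, this is the excess one-step mean squared prediction error. Put $\nu_t^\circ=\bar k_t\sum_q\kappa_{tq}^2$, and let $\widehat w_t^\circ$ minimize over $\mathcal W$ the criterion

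$$\mathrm{TVMA}^F_{t,T}(w)+(\nu_t^\circ-\nu_t)K^2\sum_{s,s'}w^{(s)}w^{(s')}\min(s,s'). \tag{4.1}$$

**Condition (H.6).** *$Tl^5=o(\rho_{t,T})$, and $nl^2\sum_{j>s}\|\dot A_j(\tau_t)\|^2=o(\rho_{t,T}+\beta_s)$ uniformly in $1\le s\le S$.*

The second part holds, for example, if $\|\dot A_j(\tau_t)\|\le C\|A_j(\tau)\|$ for all $j$ and all $|\tau-\tau_t|\le l$.

**Theorem 4.** *Let (H.1)–(H.6) hold and choose $\lambda_T$ by (2.3). Then*

$$L^\circ_{t,T}(\widehat w_t^\circ)\Big/\inf_{w\in\mathcal W}L^\circ_{t,T}(w)\xrightarrow{p}1.$$

*If in addition (3.3) holds and $\liminf|\nu_t^\circ-\nu_t|>0$, this convergence fails for $\widehat w_t^F$.*

The correction vanishes in the interior of the sample, but it can be substantial at the end. For the uniform kernel, $\nu_T^\circ\to2$, while

$$\nu_T\to\frac12\int_0^1\Big\{\frac1{1+v}+\frac{3(1-v)^2}{(1+v)^3}\Big\}dv=2\ln2-\frac34\approx0.64.$$

# 5 Conclusion

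Under (H.1)–(H.4), calibrated TVMA is asymptotically optimal whenever the oracle risk grows faster than $\ln(Tl)$, and no local rule can guarantee optimality at a lower threshold. This range includes polynomially decaying coefficients, for which averaging gains a fixed proportion over selection.

The theory concerns nested lag orders, a fixed dimension and smooth coefficients, and its statements hold date by date. Abrupt breaks, non-nested candidates and same-realization forecast risk are not covered. Finite-sample performance has not been examined here.

# Appendix A: Preliminary lemmas

Conditions (H.1)–(H.4) are in force, and we drop the subscripts $t,T$ where possible. Replacing $y_r$ by $\Sigma_t^{-1/2}y_r$ leaves the criteria and losses unchanged, and alters $\beta_s$, $\rho$ and the constants by bounded factors. We therefore take $\Sigma_t=I_K$. We may also take $p\le4$.

Let $\mathcal I$ and $\mathcal N$ be the sets of dates in $\{S+1,\dots,T\}$ within distance $n$ and $2n$ of $t$, respectively. Put

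$$J=\lceil n^{2/(2\alpha+1)}\rceil,\qquad \delta=S/\sqrt n+l\sqrt S+\sqrt{J/n}+n^{2/p-1}.$$

Then $S<J<n$ eventually, $J^{-\alpha}\le\delta/\sqrt n$, and $\delta(\ln n)^c\to0$ for every $c$. All $O_p$ and $o_p$ factors are uniform in $s$ and $w$. We write $X\preceq Y$ if $\|X\|\le O_p\{(\ln n)^c\}Y$ for some fixed $c$.

We use three known inequalities.

- For real martingale differences $D_i$, Burkholder's (1973) inequality gives $\|\sum D_i\|_{L^b}^2\le C\sum\|D_i\|_{L^b}^2$ if $b\ge2$, and $E|\sum D_i|^b\le C\sum E|D_i|^b$ if $1<b\le2$.
- For vector martingale differences, Lenglart's (1977) inequality gives $E\|\sum D_i\|\le3E[\{\sum E(\|D_i\|^2|\mathcal F_{i-1})\}^{1/2}]$.
- If $p>2$, $\sigma_j\ge0$ and $\|\sum_{j\in I}Z_j\|_{L^p}^2\le\sum_{j\in I}\sigma_j$ for every interval $I$, then $\|\max_m|\sum_{j\le m}Z_j|\|_{L^p}^2\le C_p\sum_j\sigma_j$ (Móricz, 1976).

Split $\mathbb R^{1+KJ}$ into a block $0$ of size one and blocks $1,\dots,J$ of size $K$. Let $\Pi_I$ be the coordinate projection onto a set $I$ of blocks, and let $\Pi_s=\Pi_{\{0,\dots,s\}}$. Say that random matrices $(Z_q)_{q\in\mathcal N}$ have *scale* $\sigma$ if

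$$\Big\|\sum_qc_qZ_q\Big\|_{L^2}\le C\sigma\|c\|\quad\text{for every non-random vector }c.$$

**Lemma 1.** *There are $\mathcal F_{q-1}$-measurable vectors $x_q\in\mathbb R^{1+KJ}$, $q\in\mathcal N$, and a bounded non-random matrix function $\Theta(\tau)$ with two bounded derivatives, with the following properties. Write $\Theta_q=\Theta(\tau_q)$ and $\Xi_q=x_qx_q'-I$.*

*(a) For $s\le S$, blocks $0,\dots,s$ of $x_q$ are an invertible linear transform of $z^{(s)}_{q-1}$, the same for all $q$. Also $\mu_q=\Theta_q'x_q+\zeta_q$, with $\|\zeta_q\|_{L^4}\le C\delta/\sqrt n$.*

*(b) $\|(I-\Pi_s)\Theta(\tau)\|_F^2\asymp\sum_{s<j\le J}\|A_j(\tau)\|^2$, and likewise for the first derivatives.*

*(c) $\|E\Xi_q\|\le C\delta$, and $\|f'x_q\|_{L^{2p}}\le C\|f\|$ for non-random $f$.*

*(d) For non-random $f_q$ with $\|f_q\|\le1$, the sequences $\Pi_S\Xi_q\Pi_S$, $\Pi_S\Xi_qf_q$ and $f_q'\Xi_qf_q$ have scale $\delta\sqrt n$. The sequences $\Pi_Ix_q\epsilon_q'$ and $\Pi_Ix_q\zeta_q'$ have scales $|I|^{1/2}$ and $\delta|I|^{1/2}$.*

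*Proof.* Consider the Banach algebra of operators $(\mathcal Xv)_r=\sum_{i\ge0}X_{r,i}v_{r-i}$ with norm $\sum_i\sup_r\|X_{r,i}\|$. This norm dominates the operator norms on $\ell^2$ and $\ell^\infty$. Put $\Phi_i=\Psi_i\omega$ and

$$(\mathcal Av)_r=\omega(\tau_r)^{-1}\Big\{v_r-\sum_jA_j(\tau_r)v_{r-j}\Big\},\qquad(\mathcal Bv)_r=\sum_i\Phi_i(\tau_r)v_{r-i}.$$

Differentiating the inverse in (H.2) shows that $\tau\mapsto(\Phi_i(\tau))_i$ has two bounded derivatives in $\ell^1$. Since $\sup|f|\le|f(0)|+\int|\dot f|$, we get $\sum_i\sup_\tau(\|\Phi_i\|+\|\dot\Phi_i\|)\le C$. The two filters are mutually inverse when $\tau$ is frozen, so

$$\|\mathcal{AB}-I\|\le C\sum_j\sup_\tau\|A_j(\tau)\|\min(j/T,1)\le CT^{-\alpha}.$$

Hence $\mathcal C=\mathcal B(\mathcal{AB})^{-1}$ is a right inverse of $\mathcal A$, and $\|\mathcal C-\mathcal B\|\le CT^{-\alpha}$. The operator $\mathcal A$ is injective on bounded sequences, by inversion of the constant filter for $r\le0$ and recursion afterwards. Thus $y^c=y-Ey=\mathcal Cu$.

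Let $m(\tau)=\sum_i\Psi_i(\tau)a(\tau)$. Applying $\mathcal A$ to $(m(\tau_r))_r$ gives $\omega(\tau_r)^{-1}a(\tau_r)+O(T^{-\alpha})$. Therefore $Ey_r=m(\tau_r)+O(T^{-\alpha})$.

Let $z_q$ have block $0$ equal to $1$, block $j$ equal to $y_{q-j}-m(\tau_t)$ for $1\le j\le S$, and block $j$ equal to $y^c_{q-j}$ for $S<j\le J$. Let $\mathbf B(\tau)'$ have blocks $A_j(\tau)$ for $j\ge1$, and block $0$ equal to

$$a(\tau)+\sum_{j\le S}A_j(\tau)m(\tau_t)+\sum_{j>S}A_j(\tau)m(\tau).$$

Then $\mu_q=\mathbf B(\tau_q)'z_q+\zeta_q$, where

$$\zeta_q=\sum_{j>J}A_j(\tau_q)y^c_{q-j}+\sum_{j>S}A_j(\tau_q)\{Ey_{q-j}-m(\tau_q)\}$$

has $L^4$ norm $O(J^{-\alpha})$.

Let $\Gamma^0$ be the covariance matrix of $J$ lags of the stationary process $\sum_i\Phi_i(\tau_t)u_{r-i}$. Its eigenvalues lie in $[c,C]$, because the filter and its inverse are bounded. Take the Cholesky factorization $\mathrm{diag}(1,\Gamma^0)=\Lambda\Lambda'$, and set $x_q=\Lambda^{-1}z_q$ and $\Theta=\Lambda'\mathbf B$. This gives (a). By triangularity,

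$$\|(I-\Pi_s)\Theta\|_F=\min_{X=\Pi_sX}\|\Lambda'(\mathbf B-X)\|_F,$$

which gives (b).

On the rows $|r-t|\le3n$, the operator $\mathcal C$ differs from the frozen filter by $O(l+T^{-\alpha})$. Hence $\mathrm{Var}(z_q)$ is within this distance of $\mathrm{diag}(0,\Gamma^0)$. Also $Ez_q$ is within $C\sqrt S(l+T^{-\alpha})\le C\delta$ of the first unit vector. These facts and Burkholder's inequality give (c).

For (d), let $M$ be a symmetric block matrix. The variable $u'Mu-\mathrm{tr}M$ is the sum of the martingale differences $u_r'M_{rr}u_r-\mathrm{tr}M_{rr}+2u_r'\sum_{q<r}M_{rq}u_q$. The Hölder and Burkholder inequalities give $\mathrm{Var}(u'Mu)\le C\|M\|_F^2$. By symmetrization this holds for every $M$.

For bounded non-random vectors $\tilde f_q$, let $\mathcal G$ be the linear map $u\mapsto(\tilde f_q'(z_q-Ez_q))_q$. Its rows have bounded norms. Each $y_r^c$ enters at most $J$ of the $z_q$, so $\|\mathcal G\|\le C\sqrt J$. If $\tilde f_q$ is a fixed coordinate vector, then $\|\mathcal G\|\le C$. For two such maps, both $\sum_qc_q(\mathcal G_1u)_q(\mathcal G_2u)_q$ and $\sum_qc_q(\mathcal G_1u)_q$ have standard deviation at most $C\|\mathcal G_1\|\|c\|$.

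Now expand each product about the means, use $\|Ez_q\|\le C$, and add the variances over the coordinates in blocks $0,\dots,S$. The three centred sums in (d) have $L^2$ norms at most $CS\|c\|$, $C\sqrt J\|c\|$ and $C\sqrt J\|c\|$. Their means are at most $C\delta\sum|c_q|\le C\delta\sqrt n\|c\|$. The last two scales follow from martingale orthogonality and from Hölder's inequality, respectively. ∎

The next lemma bounds sums in which the summands and their coefficients are arbitrarily dependent. Let $\mathcal J$ be $\mathcal I$ or $\mathcal N$. For each level $0\le i\le\lceil\log_2|\mathcal J|\rceil$, cut $\mathcal J$ from the left into intervals $\mathcal J_{ih}$, $h=0,1,\dots$, of length $2^i$, the last possibly shorter. Let $r_{ih}$ be their left endpoints. For matrix sequences on $\mathcal J$, define

$$\|X\|_\star=\|X_{\min\mathcal J}\|+\sum_i\Big(\sum_{h\ge1}\|X_{r_{ih}}-X_{r_{i,h-1}}\|^2\Big)^{1/2},\qquad\|Z\|_\diamond=\max_i\Big(\sum_h\Big\|\sum_{r\in\mathcal J_{ih}}Z_r\Big\|^2\Big)^{1/2}.$$

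Call a non-random array $(c_{rq})_{r\in\mathcal J,q\in\mathcal N}$ *regular on $\mathcal J$* if $|c_{rq}|\le C/n$ and $\sum_q|c_{rq}-c_{r'q}|\le C|r-r'|/n$.

**Lemma 2.** *(a) $\max_r\|X_r\|\le\|X\|_\star$, and $\|XY\|_\star\le2\|X\|_\star\|Y\|_\star$ for termwise products.*

*(b) $\|\sum_rZ_r'X_r\|\le\|Z\|_\diamond\|X\|_\star$. If every $X_r$ has rank at most $K$, then $|\sum_r\mathrm{tr}(Z_r'X_r)|\le2K\|Z\|_\diamond\|X\|_\star$.*

*(c) Let $Z$ have scale $\sigma$, let $c_{rq}$ be regular, and let $\pi_r$ be bounded and non-random. Then $\|(\sum_qc_{rq}Z_q)_r\|_\star$ and $\|(\pi_rZ_r)_r\|_\diamond$ have $L^2$ norms at most $C\sigma n^{-1/2}\ln n$ and $C\sigma n^{1/2}\ln n$.*

*(d) The entries of $\psi_{rq}$ and $\psi_{rq}\phi_{qr}'$ are regular on $\mathcal I$. The arrays $k_{qt}\kappa_{qr}$ and $\sum_ik_{it}\kappa_{ir}\kappa_{iq}$ are regular on $\mathcal N$. Moreover, $\lambda^*=O(1)$ and $\nu\asymp\nu^\circ\asymp1$.*

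*Proof.* Let $X^i_r$ be the value of $X$ at the left endpoint of the level-$i$ interval containing $r$. Then $X_r=X_{\min\mathcal J}+\sum_i(X_r^i-X_r^{i+1})$. On $\mathcal J_{ih}$, the difference $X^i-X^{i+1}$ is constant, and equals either $0$ or $X_{r_{ih}}-X_{r_{i,h-1}}$. This gives the bound on the maximum, and the product rule for differences completes (a).

Substitute the same decomposition in (b) and apply the Cauchy–Schwarz inequality at each level. For the trace, note that each difference has rank at most $2K$.

Regularity gives $\sum_qc_{rq}^2\le C/n$ and $\sum_q(c_{rq}-c_{r'q})^2\le C|r-r'|/n^2$. Each of the $O(\ln n)$ levels therefore contributes at most $C\sigma/\sqrt n$ to the first norm in (c). Each contributes at most $C\sigma\sqrt n$ to the second.

Every date has a full half-window in the sample, so Riemann approximation puts the eigenvalues of $H_r/n$ in $[c,C]$. The functions $k(v)v^i$, $i\le2$, have bounded variation on $\mathbb R$. Shifting their sampled values by one date therefore changes them by $O(1)$ in $\ell^1$. It follows that $\|H_r-H_{r'}\|\le C|r-r'|$ and

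$$\sum_q\|\psi_{rq}\phi_{qr}'-\psi_{r'q}\phi_{qr'}'\|+\sum_i|\kappa_{ir}-\kappa_{ir'}|\le C|r-r'|/n .$$

This proves the regularity claims. The remaining claims follow from $\bar k_t\asymp n$, $|\kappa_{rq}|\le C/n$ and $\sum_q\kappa_{rq}=1$, where the last sum has at most $2n+1$ non-zero terms. ∎

For $r\in\mathcal I$, define

$$G_r=\sum_q\kappa_{rq}\Theta_q-\Theta_r,\qquad V_r=\sum_q\kappa_{rq}x_q\epsilon_q'.$$

Since $\sum_q\psi_{rq}\phi_{qr}'=I_2$, we have $\|G_r\|\le Cl^2$. Put

$$B_s=\sum_rk_{rt}\|(I-\Pi_s)\Theta_r\|_F^2,\qquad Q_s=s+B_s.$$

Lemma 1(b) and the bound $nJ^{-2\alpha}\le\delta^2$ give $1+B_s\asymp1+\beta_s$. Hence

$$\min_{1\le s\le S}Q_s\asymp\rho,\qquad B_S+nl^4\le C\rho. \tag{A.1}$$

By Lemma 1(a), we can write $\widehat\mu_r^{(s)}=\widehat\Theta_r^{(s)\prime}x_r$, where $\widehat\Theta_r^{(s)}=\Pi_s\widehat\Theta_r^{(s)}$ is the estimate in the new coordinates.

**Lemma 3.** *Let $\Delta_r^{(s)}=\widehat\Theta^{(s)}_r-\Pi_s(\Theta_r+G_r+V_r)$. On $\mathcal I$, uniformly in $1\le s\le S$,*

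$$\|\Delta^{(s)}\|_\star\preceq\delta\sqrt{Q_s/n},\qquad\|\widehat\Theta^{(s)}-\Pi_S\Theta\|_\star\preceq\sqrt{Q_s/n}.$$

*Proof.* Let $\Theta_q^{\rm lin}=\Theta_t+(\tau_q-\tau_t)\dot\Theta(\tau_t)$ and $D_q=\Theta_q-\Pi_S\Theta_q^{\rm lin}$. The lower bound on $H_t/n$ and Taylor's theorem give

$$n\|(I-\Pi_s)\Theta_t\|_F^2+nl^2\|(I-\Pi_s)\dot\Theta(\tau_t)\|_F^2\le C\sum_rk_{rt}\|(I-\Pi_s)\Theta_r^{\rm lin}\|_F^2\le C(B_s+nl^4). \tag{A.2}$$

By (A.1), both $\|D_q\|$ and $\|(I-\Pi_S)\Theta_q\|$ are at most $C\sqrt{\rho/n}$ on $\mathcal N$.

Let $\Upsilon_r$ stack $\Pi_S\Theta_r^{\rm lin}$ above $l\Pi_S\dot\Theta(\tau_t)$. Then

$$y_q=\Upsilon_r'(\phi_{qr}\otimes x_q)+D_q'x_q+\zeta_q+\epsilon_q.$$

Put $P_s=I_2\otimes\Pi_s$, and let $\widehat\Upsilon_r=P_s\widehat\Upsilon_r$ be the local linear estimate of order $s$. After multiplication by $H_r^{-1}\otimes I$, the normal equations read

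$$P_s(I+F_r)(\widehat\Upsilon_r-\Upsilon_r)=P_s(W_r+\widetilde W_r),$$

where

$$F_r=\sum_q\psi_{rq}\phi_{qr}'\otimes\Pi_S\Xi_q\Pi_S,\quad W_r=\sum_q\psi_{rq}\otimes(D_q+x_q\epsilon_q'),\quad\widetilde W_r=\sum_q\psi_{rq}\otimes(\Xi_qD_q+x_q\zeta_q').$$

The non-random sequence $D_q$ has scale $\sqrt\rho$. Lemmas 1(d) and 2(c) therefore give

$$\|F\|_\star\preceq\delta,\qquad\|P_sW\|_\star\preceq\sqrt{Q_s/n},\qquad\|P_s\widetilde W\|_\star\preceq\delta\sqrt{Q_s/n}.$$

These bounds are uniform in $s$. Indeed, the norms increase with $s$, and their $L^2$ bounds are proportional to $\sqrt{s+\rho}$. It is thus enough to consider $S$ and the $O(\ln n)$ powers of two below it.

With probability tending to one, $\|F\|_\star\le1/4$, and all the local Gram matrices are then invertible. Set $\widetilde\Upsilon=P_s(\Upsilon+W)$. The normal equations become $\widehat\Upsilon-\widetilde\Upsilon=P_s\{\widetilde W-F(\widehat\Upsilon-\Upsilon)\}$. By Lemma 2(a),

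$$\|\widehat\Upsilon-\widetilde\Upsilon\|_\star\le2\|P_s\widetilde W\|_\star+4\|F\|_\star\|\widetilde\Upsilon-\Upsilon\|_\star .$$

By (A.2), $\|\widetilde\Upsilon-\Upsilon\|_\star\le\|(I-P_s)\Upsilon\|_\star+\|P_sW\|_\star\preceq\sqrt{Q_s/n}$. The weights $\kappa_{rq}$ reproduce linear functions, so the upper half of $\widetilde\Upsilon_r$ is $\Pi_s(\Theta_r+G_r+V_r)$. This proves the first claim. The second follows because $\|\Theta-\Theta^{\rm lin}\|_\star\le Cl^2$. ∎

**Lemma 4.** *Let $c_{rq}$ be one of the arrays $k_{rt}\kappa_{rq}$, $\sum_ik_{it}\kappa_{ir}\kappa_{iq}$ and $\bar k_t\kappa_{tr}\kappa_{tq}$. Put*

$$U_s=\sum_{r,q}c_{rq}(x_r'\Pi_sx_q)\epsilon_q\epsilon_r'-Ks\Big(\sum_rc_{rr}\Big)I_K.$$

*Then $\|U_s\|\le O_p(1)(s^{2/3}+\delta s\ln n)$ uniformly in $1\le s\le S$.*

*Proof.* Consider first the terms with $q=r$. For a scalar coordinate $x_{ri}$, the sum $\sum_rc_{rr}(x_{ri}^2\epsilon_r\epsilon_r'-I_K)$ equals

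$$\sum_rc_{rr}x_{ri}^2(\epsilon_r\epsilon_r'-\Sigma_r)+\sum_rc_{rr}x_{ri}^2(\Sigma_r-I_K)+\sum_rc_{rr}(x_{ri}^2-1)I_K .$$

The three $L^1$ norms are $O(n^{2/p-1})$, $O(l)$ and $O(\delta)$. These bounds use Burkholder's inequality with exponent $p/2$, the smoothness of $\omega$, and Lemma 1(d), respectively. Allowing for block $0$, the diagonal contributes at most $C(1+\delta s)$ to $E\max_{s'\le s}\|U_{s'}\|$.

By Lemma 2(d), each array and its transpose can be written as $\pi_r\tilde c_{rq}$. Here $\pi_r$ is bounded and supported on some $\mathcal J\in\{\mathcal I,\mathcal N\}$, and $\tilde c$ is regular on $\mathcal J$. For the third array, take $\tilde c_{rq}=\kappa_{tq}$. Each entry of the off-diagonal part of $U_s$ is thus a sum of two terms of the form $M(\{0,\dots,s\})$, where

$$M(I)=\sum_{r\in\mathcal J}\pi_r\epsilon_{ra}\,x_r'\Pi_IN_r,\qquad N_r=\sum_{q<r}\tilde c_{rq}x_q\epsilon_{qb}.$$

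The array $\tilde c_{rq}1\{q<r\}$ is also regular. Let $I$ range over a partition of $\{0,\dots,s\}$. The vector $(M(I))_I$ is a sum of martingale differences. By Lemma 2(b), its predictable quadratic variation is at most

$$C\sum_I\sum_r(x_r'\Pi_IN_r)^2\le C\sum_r\|\Pi_sN_r\|^2+C\|\Pi_S\Xi\Pi_S\|_\diamond\sum_I\|\Pi_IN\|_\star^2 .$$

The first term has mean $O(s)$. By Lemmas 1(d) and 2(c), the two factors in the second term have means $O(\delta n\ln n)$ and $O\{s(\ln n)^2/n\}$. The Lenglart and Cauchy–Schwarz inequalities give

$$E\Big[\Big\{\sum_IM(I)^2\Big\}^{1/2}\Big]\le C\sqrt s\,\big[1+\{\delta(\ln n)^3\}^{1/2}\big]\le C\sqrt s.$$

Every initial segment of $\{0,\dots,s\}$ is a disjoint union of at most one interval from each dyadic partition. This is the Rademacher–Menshov decomposition, and it yields

$$E\max_{s'\le s}\|U_{s'}\|\le C\{\sqrt s\ln(2s)+\delta s\}.$$

Divide by $s^{2/3}+\delta s\ln n$, and sum over $s=S$ and the powers of two below $S$. The sum is bounded, which proves the lemma. ∎

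**Lemma 5.** *Suppose that $\sigma_j\ge0$, $\sum_j\sigma_j\le Cn$, and $\|\sum_{j\in I}Z_j\|_{L^p}^2\le C\sum_{j\in I}\sigma_j$ for every interval $I$. Then, uniformly over monotone sequences $c_j\in[0,1]$,*

$$\Big|\sum_jc_jZ_j\Big|\le O_p(\sqrt{\ln n})\Big(1+\sum_jc_j^2\sigma_j\Big)^{1/2}.$$

*Proof.* Reversing the order if necessary, let $c_j$ be non-increasing. Put $\bar\sigma_j=\sum_{i\le j}\sigma_i$, $I_0=\{j:\bar\sigma_j\le1\}$ and $I_m=\{j:2^{m-1}<\bar\sigma_j\le2^m\}$ for $m\ge1$. Only $O(\ln n)$ of these intervals are non-empty.

For a non-empty $I_m$, let $j_m$ be its first index, and let $M_m$ be the largest absolute partial sum of the $Z_j$ within it. Móricz's inequality gives $EM_m^2\le C2^m$. By Abel summation,

$$\Big|\sum_jc_jZ_j\Big|\le\sum_mc_{j_m}M_m\le\Big(\sum_m2^mc_{j_m}^2\Big)^{1/2}\Big(\sum_m2^{-m}M_m^2\Big)^{1/2}.$$

The last factor is $O_p(\sqrt{\ln n})$ and does not depend on $c$. Define $c(v)=c_j$ for $v\in(\bar\sigma_{j-1},\bar\sigma_j]$. For $m\ge1$, monotonicity gives $2^{m-2}c_{j_m}^2\le\int_{2^{m-2}}^{2^{m-1}}c(v)^2dv$. Hence $\sum_m2^mc_{j_m}^2\le1+4\sum_jc_j^2\sigma_j$. ∎

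# Appendix B: Proof of Theorem 1

Put $\gamma_j=\sum_{s\ge j}w^{(s)}$. This identifies $\mathcal W$ with the non-increasing sequences that satisfy $\gamma_0=\gamma_1=1$ and $\gamma_j=0$ for $j>S$. We have $d(w)=\sum_{j\ge1}\gamma_j$, and $\sum_sw^{(s)}\Pi_s$ multiplies block $j$ by $\gamma_j$.

Let $X_{rj}$ denote block $j$ of the rows of $X_r$. Write $\langle X,Y\rangle_j=\sum_rk_{rt}\mathrm{tr}(X_{rj}'Y_{rj})$, $|X|_j^2=\langle X,X\rangle_j$ and $b_j=|\Theta|_j^2$, so that $B_s=\sum_{j>s}b_j$. Define

$$Q(w)=\sum_{j=1}^J\{(1-\gamma_j)^2b_j+\gamma_j^2\},\qquad R(w)=\sum_{j=0}^J|\gamma_jG-(1-\gamma_j)\Theta|_j^2+\nu K^2\sum_{j\ge1}\gamma_j^2.$$

Note that $Q(e_s)=Q_s$ and $\sum_j|G|_j^2\le CTl^5\le C\rho$.

**Lemma 6.** *Uniformly in $w$, $R(w)\asymp Q(w)$, and $\min_wQ(w)\asymp\rho$. Moreover,*

$$\sum_sw^{(s)}\sqrt{Q_s}\le C\sqrt{Q(w)}\ln n,\qquad\sum_sw^{(s)}\sqrt{sQ_s}\le d(w)+CQ(w)\ln n.$$

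*Proof.* If $s$ is the last index with $\gamma_s\ge1/2$, then $Q(w)\ge Q_s/4$. With (A.1), this gives $\min Q\asymp\rho$, and hence $R\le CQ$.

For the reverse bound, fix $h\in(0,1/2)$ and let $s$ be the last index with $\gamma_s\ge h$. Then $R\ge ch^2s$ and $R\ge B_s/8-Ch^2\rho$. At least one of $s$ and $B_s$ exceeds $c\rho$, so a small fixed $h$ gives $R\ge c\rho$. Consequently $Q\le C(R+\rho)\le CR$.

Next, monotonicity gives $m\gamma_m^2\le Q(w)$ and $(1-\gamma_{m+1})^2B_m\le Q(w)$. The total weight of the orders with $\sqrt{Q_s}>v$ is therefore at most $C\sqrt{Q(w)}/v$. Integrating over $1\le v\le C\sqrt n$ proves the first inequality.

Comparison with a minimizer of $Q_s$ shows that $\min(s,B_s)\le C\rho$ for every $s$. Thus $\sqrt{sQ_s}\le s+C\sqrt{\rho Q_s}$, and the second inequality follows from the first. ∎

**Proposition 1.** *There is a random variable $C_0$, not depending on $w$, such that for every fixed $\eta>0$, uniformly in $w$,*

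$$|L(w)-R(w)|\le\eta R(w)+O_p(\ln n), \tag{B.1}$$

$$|\mathrm{TVMA}^F(w)-C_0-R(w)-(\lambda_T-\lambda^*)K^2d(w)|\le\eta R(w)+\frac{d(w)}{\sqrt{\ln n}}+O_p(\ln n). \tag{B.2}$$

*Proof. Step 1: linearization of the loss.* Let $\mathcal E_r=\sum_sw^{(s)}\widehat\Theta_r^{(s)}-\Theta_r$, so that $\widehat\mu_r(w)-\mu_r=\mathcal E_r'x_r-\zeta_r$. By Lemmas 3 and 6,

$$\|\Pi_S\mathcal E\|_\star\preceq\sqrt{Q/n},\qquad\Big\|\sum_sw^{(s)}\Delta^{(s)}\Big\|_\star\preceq\delta\sqrt{Q/n}.$$

The remaining part $\chi_r=(I-\Pi_S)\mathcal E_r=-(I-\Pi_S)\Theta_r$ is non-random and has norm at most $C\sqrt{\rho/n}$. Lemmas 1(d) and 2(c) give

$$\|(k_{rt}\Pi_S\Xi_r\Pi_S)_r\|_\diamond\preceq\delta n,\qquad\|(k_{rt}\Pi_S\Xi_r\chi_r)_r\|_\diamond\preceq\delta\sqrt{n\rho},\qquad\sum_rk_{rt}\mathrm{tr}(\chi_r'\Xi_r\chi_r)\preceq\delta\rho.$$

Lemma 2(a) and (b) now yield $\sum_rk_{rt}\mathrm{tr}(\mathcal E_r'\Xi_r\mathcal E_r)\preceq\delta Q$. Also $\sum_rk_{rt}\|\zeta_r\|^2=O_p(\delta^2)$. Removing $\zeta_r$ and the $\Delta^{(s)}$ by the Cauchy–Schwarz inequality, we obtain

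$$L(w)-\widetilde L(w)\preceq\delta Q(w),\qquad\text{where}\quad\widetilde L(w)=\sum_{j=0}^J|\gamma_j(G+V)-(1-\gamma_j)\Theta|_j^2. \tag{B.3}$$

*Step 2: the linearized loss.* With $U_s$ formed from the second array in Lemma 4,

$$\widetilde L-R=2\sum_j\gamma_j^2\langle G,V\rangle_j+2\sum_j\{(1-\gamma_j)^2-(1-\gamma_j)\}\langle\Theta,V\rangle_j+\sum_{s=1}^S(\gamma_s^2-\gamma_{s+1}^2)\,\mathrm{tr}U_s .$$

For non-random $X$, we have $\sum_{j\in I}\langle X,V\rangle_j=\sum_qx_q'\widetilde X_q\epsilon_q$, where $\widetilde X_q=\sum_rk_{rt}\kappa_{rq}\Pi_IX_r$. The Cauchy–Schwarz inequality gives $\|\widetilde X_q\|^2\le Cn^{-1}\sum_{j\in I}|X|_j^2$. By Burkholder's inequality and Lemma 1(c), Lemma 5 applies with $\sigma_j=|X|_j^2$. The sequences $\gamma_j^2$, $1-\gamma_j$ and $(1-\gamma_j)^2$ are monotone, so the first two sums are $O_p(\sqrt{Q\ln n})$.

The numbers $\gamma_s^2-\gamma_{s+1}^2$ form a probability distribution on $\{1,\dots,S\}$ with mean $\sum_{j\ge1}\gamma_j^2\le Q$. By Lemma 4 and Jensen's inequality, the last sum is $O_p(Q^{2/3}+\delta Q\ln n)$. Since $Q\asymp R$, (B.1) follows from the weighted arithmetic–geometric mean inequality.

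*Step 3: the cross term.* Let $\mathcal X(w)=\sum_rk_{rt}\mathcal E_r'x_r\epsilon_r'$. Block $j$ of $\mathcal E_r$ is

$$\gamma_jV_{rj}+\{\gamma_jG_{rj}-(1-\gamma_j)\Theta_{rj}\}+\sum_sw^{(s)}\Delta^{(s)}_{rj}.$$

By Lemma 4 for the first array and Jensen's inequality, the first part contributes $\frac12\lambda^*Kd\,I_K+O_p(d^{2/3}+\delta d\ln n)$. The second part contributes $O_p(\sqrt{Q\ln n})$, by Burkholder's inequality and Lemma 5 as in Step 2.

For the third part, $\|(k_{rt}\Pi_sx_r\epsilon_r')_r\|_\diamond\preceq\sqrt{ns}$ uniformly in $s$, again by restriction to powers of two. Lemmas 2(b), 3 and 6 bound its contribution by $\preceq\delta\sum_sw^{(s)}\sqrt{sQ_s}\preceq\delta(d+Q)$. For some $c$, therefore,

$$\|\mathcal X(w)-\tfrac12\lambda^*Kd\,I_K\|\le O_p(1)\{d^{2/3}+\sqrt{Q\ln n}+\delta(\ln n)^c(d+Q)\}. \tag{B.4}$$

*Step 4: the covariance estimate.* By (B.1), $L(e_S)=O_p(S+B_S+\ln n)$. Also $\bar k_t^{-1}\sum_rk_{rt}\epsilon_r\epsilon_r'=I_K+O_p(n^{-1/2}+l)$, and $B_S/n\le CS^{-2\alpha}\to0$. The Cauchy–Schwarz inequality gives

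$$\|\widehat\Sigma^{-1}-I_K\|=O_p(\delta+\sqrt{B_S/n})=o_p(1).$$

Since $d\le S\le\delta\sqrt n$, it follows that $\|\widehat\Sigma^{-1}-I_K\|\,d\le O_p(\delta)(d+Q)$. Expanding the square in (2.2) gives

$$\mathrm{TVMA}^F(w)=C_0+\{1+o_p(1)\}L(w)-2\,\mathrm{tr}\{\widehat\Sigma^{-1}\mathcal X(w)\}+\lambda_TK^2d(w).$$

Insert (B.1) and (B.4). For any $Z\ge0$ we have $Zd^{2/3}\le d/(2\sqrt{\ln n})+CZ^3\ln n$. This proves (B.2). ∎

**Proof of Theorem 1.** Let $\eta\in(0,1/2)$. Since $\lambda_T-\lambda^*\ge(\ln n)^{-1/2}$, (B.2) and the minimizing property give, for every $w$,

$$(1-\eta)R(\widehat w^F)\le(1+\eta)R(w)+2(\lambda_T-\lambda^*)K^2d(w)+O_p(\ln n). \tag{B.5}$$

Let $w^*$ minimize $R$, with cumulative weights $\gamma_j^*$. In case (b), take $w=w^*$. The penalty term is then $o(\rho)$.

In case (a), take the $w$ with cumulative weights $\gamma_j^*1\{\gamma_j^*>\eta\}$. Then $d(w)\le Q(w^*)/\eta$, so the penalty term is again $o(\rho)$. This truncation does not increase the variance part of $R$. By the triangle inequality,

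$$\sqrt{R(w)}\le\sqrt{R(w^*)}+\eta\Big(\sum_{j:\gamma_j^*\le\eta}|\Theta+G|_j^2\Big)^{1/2}\le(1+C\eta)\sqrt{R(w^*)},$$

because $b_j\le4(1-\gamma_j^*)^2b_j$ for these $j$.

In both cases, $R(\widehat w^F)\le(1+C\eta)\min R+O_p(\ln n)$. Apply (B.1) at $\widehat w^F$ and at a minimizer of $L$. As $\eta$ is arbitrary, this gives (3.1). Under (H.5), (B.1) and Lemma 6 give $\sup_w|L(w)/R(w)-1|\xrightarrow{p}0$ and $\min R\asymp\rho$. The remaining claims follow. ∎

**Details for Remark 2.** For the limit of candidate $S$, the approximation error at date $r$ is $\sum_jD_j\{y_{r-j}-m(\tau_r)\}$. Here $D_j=A_j(\tau_r)$ for $j>S$, and $\sum_j\|D_j\|^2\le C\sum_{j>S}\|A_j(\tau_r)\|^2$ by the projection property. By the proof of Lemma 1, the error has variance at most $C\sum_j\|D_j\|^2$. Its mean has norm at most

$$C\sqrt S\,(S/T+T^{-\alpha})\Big(\sum_j\|D_j\|^2\Big)^{1/2}+CT^{-\alpha}.$$

Summing over $r$ gives $\xi\le C(1+\beta_S)$. Finally, if $S+Tl^5=o(\rho)$, then $R(e_S)=B_S+o(\rho)$, whereas $R(w)\ge B_S$ for all $w$. Hence $e_S$ is asymptotically optimal, by (B.1).

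# Appendix C: Proofs of Theorems 2–4

**Proof of Theorem 2.** *Step 1: construction.* The constants $g\ge2$ and $h\in(0,1]$ will be chosen below. Put

$$N_0=\lceil M\ln n\rceil,\qquad N=\Big\lfloor\frac{\ln n}{12\ln g}\Big\rfloor,\qquad a_i=n^{1/6}g^{-i}\ge n^{1/12}\quad(1\le i\le N).$$

For $\sigma\in\{0,h\}^N$, let $P_\sigma$ be the autoregression with zero intercept, independent $N(0,1)$ innovations, and $A_{N_0+i}=(a_i+\sigma_i)/\sqrt n$. All other coefficients are zero. Then $\sum_j|A_j|=O(n^{-1/3})$. For large $T$, Conditions (H.1), (H.2) and (H.4) hold and $\rho=N_0+N$. The earlier bounds hold along every sequence of $\sigma$, and hence uniformly in $\sigma$.

Here $\Theta$ is constant, vanishes beyond block $N_0+N$, and $G=0$. Also $\|\Gamma^0-I\|=O(n^{-1/3})$. Let $I+Z$ be the leading part of $\Lambda$, up to block $N_0+N$. The Cholesky equation gives $\|Z\|_F\le Cn^{-1/3}\sqrt{\ln n}+\|Z\|_F^2$. By continuity along the segment from $I$ to $\Gamma^0$, $\|Z\|_F=O(n^{-1/3}\sqrt{\ln n})$. Uniformly in $1\le j\le N_0+N$, block $j$ of $\Theta$ is therefore $A_j+o(n^{-1/2})$, and $\|x_{qj}-y_{q-j}\|_{L^2}\to0$.

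Put $\bar\kappa_q=\bar k_t^{-1}\sum_rk_{rt}\kappa_{rq}$, so that $\sum_q\bar\kappa_q=1$ and $|\bar\kappa_q|\le C/n$. Define

$$X_i=\sqrt n\sum_q\bar\kappa_qx_{q,N_0+i}u_q,\qquad Y_i=\sqrt n\sum_q\bar\kappa_qy_{q-N_0-i}y_q-a_i .$$

The statistic $Y_i$ is local. The sum $\sqrt n\sum_q\bar\kappa_qy_{q-N_0-i}\mu_q$ has mean $a_i+\sigma_i+O(n^{-1/6})$. By the quadratic-form bound in the proof of Lemma 1, its standard deviation is $O(n^{-1/3})$. Hence

$$\max_i\|Y_i-\sigma_i-X_i\|_{L^2}\to0. \tag{C.1}$$

Moreover, $EX_i=0$, $EX_i^2\ge n/(4n+1)$ and $EX_i^4\le C$. By the Hölder and Paley–Zygmund inequalities, $P_\sigma(X_i\ge c_1)\ge c_1$ for some $c_1>0$ that does not depend on $g$ or $h$.

*Step 2: the excess loss.* Let $v_i(w)=a_i(1-\gamma_{N_0+i})\ge0$. Suppose that $Q(w)\le(\ln n)^2$. Then $1-\gamma_j\le Cn^{-1/12}\ln n$ for all $j\le N_0+N$. In (B.3), we may therefore replace block $j$ by $V_{rj}$ for $j\le N_0$, and by $V_{rj}-v_i/\sqrt n$ for $j=N_0+i$, at a total cost of $o_p(1)$.

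The variable $X_i$ is the $k_{rt}$-weighted mean of $\sqrt nV_{r,N_0+i}$. Completing the square gives

$$L(w)=L_0+\frac{\bar k_t}n\|v(w)-X\|^2+\sum_{j>N_0+N}\gamma_j^2|V|_j^2+o_p(1), \tag{C.2}$$

where $L_0$ does not depend on $w$.

Let $X^+$ and $X^-$ be the positive and negative parts of $X$, and put $v_i^o=\sum_{m\le i}g^{m-i}X_m^+$. The sequence $v_i^o/a_i=\sum_{m\le i}X_m^+/a_m$ is non-decreasing, and is below one with probability tending to one. It defines a weight vector $w^o$ with $v(w^o)=v^o$, $\gamma_j=1$ for $j\le N_0$, and $\gamma_j=0$ for $j>N_0+N$. This vector has $Q(w^o)=O_p(\ln n)$.

Since $\|v^o-X^+\|\le\|X\|/(g-1)$, we have $\|v^o-X\|^2\le\|X^-\|^2+3\|X\|^2/(g-1)$. On the other hand, every $v\ge0$ satisfies $\|v-X\|^2\ge\|X^-\|^2+\|v-X^+\|^2$. When $Q(\widetilde w)\le(\ln n)^2$, (C.2) thus gives

$$L(\widetilde w)-\inf_wL(w)\ge\frac{\bar k_t}n\Big\{\|v(\widetilde w)-X^+\|^2-\frac{3\|X\|^2}{g-1}\Big\}-o_p(1). \tag{C.3}$$

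When $Q(\widetilde w)>(\ln n)^2$, (B.1) shows that the excess loss is at least $c(\ln n)^2$, outside an event of vanishing probability.

*Step 3: testing.* Let $\sigma$ and $\sigma'$ differ only in coordinate $i$, with $\sigma_i=h$. Their spectral densities differ uniformly by $O(h/\sqrt n)$. The covariance matrices of the local observations therefore differ by $O(h)$ in Frobenius norm, and their eigenvalues lie in $[1/2,2]$. The Gaussian Kullback–Leibler formula and Pinsker's inequality bound the total variation distance by $Ch$. Fix $h$ so that $Ch\le c_1/4$.

Say that coordinate $i$ is *missed* under $\sigma$ if $|v_i(\widetilde w)-(Y_i-\sigma_i)^+|\ge h/2$. On the event $\{Y_i\ge h\}$, it is missed under at least one of $\sigma$ and $\sigma'$. By (C.1), $P_\sigma(Y_i\ge h)\ge3c_1/4$ for large $T$. The two probabilities of a miss therefore add up to at least $c_1/2$.

Averaging over the hypercube gives a $\sigma$ under which the expected number of misses is at least $c_1N/4$. Under this $\sigma$, at least $c_1N/8$ coordinates are missed with probability at least $c_1/8$. By (C.1), with $c_2=c_1h^2/64$,

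$$P_\sigma\{\|v(\widetilde w)-X^+\|^2\ge c_2N\}\ge c_1/8-o(1).$$

Since $E\|X\|^2\le CN$, we can fix $g$ so large that $3\|X\|^2/(g-1)\le c_2N/2$ with probability at least $1-c_1/32$. By Step 2, the excess loss is then at least $c\ln n$ with probability at least $c_1/16$, for large $T$. As $\inf_wL(w)=O_p(\ln n)$, the theorem follows. ∎

**Proof of Theorem 3.** For $v$ bounded away from zero and infinity, put

$$R_v(w)=\sum_{j\ge1}\{(1-\gamma_j)^2b_j+v\gamma_j^2\}.$$

In this proof $v=\nu K^2$. Since $Tl^5=o(\rho)$, we have $R=\{1+o(1)\}R_v$ uniformly. By (B.1) and (H.5), $L=\{1+o_p(1)\}R_v$ uniformly as well. Define

$$D_0=\sum_j\gamma_j(1-\gamma_j),\qquad D_1=\sum_j\gamma_j^2(1-\gamma_j),\qquad D_2=\sum_j\gamma_j(1-\gamma_j)^2b_j.$$

For $|h|\le1$, the map $\gamma\mapsto\gamma+h\gamma(1-\gamma)$ is non-decreasing on $[0,1]$ and fixes both endpoints. Applied to the cumulative weights of $w$, it gives some $w^h\in\mathcal W$ with

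$$d(w^h)=d(w)+hD_0,\qquad0\le R_v(w^h)-R_v(w)-2h(vD_1-D_2)\le h^2R_v(w). \tag{C.4}$$

Taking small $h$ of either sign shows that, for random $w$,

$$R_v(w)=\min R_v+o_p(\rho)\quad\text{implies}\quad vD_1-D_2=o_p(\rho). \tag{C.5}$$

Rounding each $\gamma_j$ to $1\{\gamma_j>1/2\}$ produces a vertex, and a termwise comparison gives

$$\min_sR_v(e_s)\le R_v(w)+8(vD_1+D_2). \tag{C.6}$$

(i) Take $w=\widehat w^F$. By (3.2), (C.5) applies. Let $h$ have a fixed small modulus and the sign opposite to that of $\lambda_T-\lambda^*$. Use (B.2), (C.4) and the bound $d(w)\le D_0+Q(w)$ to obtain

$$0\le\mathrm{TVMA}^F(w^h)-\mathrm{TVMA}^F(w)\le Ch^2\rho+o_p(\rho)-\{c|h|-3(\ln n)^{-1/2}\}D_0.$$

Thus $D_0\le C|h|\rho+o_p(\rho)$ for every small $|h|$, so $D_0=o_p(\rho)$. Since $D_1\le D_0$, (C.5) gives $D_1+D_2=o_p(\rho)$. The claim follows from (C.6).

(ii) Under (3.3), $1+B_s\asymp1+ns^{-\theta}$. Hence $\rho\asymp n^{1/(1+\theta)}$, and a minimizer $s$ of $R_v(e_s)$ satisfies $s\asymp\rho$. Starting from $e_s$, lower $\gamma_j$ to $1-h$ for $s/2<j\le s$. This changes $R_v$ by at most

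$$h^2B_{\lfloor s/2\rfloor}-hvs/2\le(Ch^2-ch)\rho.$$

A small fixed $h>0$ gives

$$\min_wR_v(w)\le\min_sR_v(e_s)-c\rho. \tag{C.7}$$

If $\lambda_T-\lambda^*$ did not tend to zero, part (i) applied along a subsequence would contradict (C.7).

(iii) Let $m=\lceil(n/\lambda_T)^{1/(1+\theta)}\rceil$, which is $o(S)$. Comparing $\widehat w^F$ with $e_m$ in (B.2) gives

$$R_v(\widehat w^F)+\lambda_Td(\widehat w^F)\le C_1\lambda_Tm$$

with probability tending to one. Since $\gamma_j\le d(w)/j$, the cumulative weights of $\widehat w^F$ are at most $1/2$ for $j>2C_1m$. Therefore

$$R_v(\widehat w^F)\ge B_{\lceil2C_1m\rceil}/4\ge c\lambda_Tm.$$

It remains to note that $\lambda_Tm\asymp\lambda_T^{\theta/(1+\theta)}\rho$. ∎

**Proof of Theorem 4.** Put $v^\circ=\nu^\circ K^2$. Let $b_j^\circ$ and $B_s^\circ$ be the versions of $b_j$ and $B_s$ in which the weights $k_{rt}$ are replaced by $\bar k_t1\{r=t\}$. Taylor's theorem, Lemma 1(b) and (H.6) give

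$$(\sqrt{B_s}-\sqrt{B_s^\circ})^2\le Cnl^2\sum_{j>s}\|\dot A_j(\tau_t)\|^2+CTl^5=o(\rho+B_s).$$

Hence $B_s^\circ-B_s=o(\rho+B_s)$ uniformly in $s\le S$. Abel summation gives

$$\sum_j(1-\gamma_j)^2b_j=\sum_{s=1}^S\{(1-\gamma_{s+1})^2-(1-\gamma_s)^2\}B_s,$$

where the coefficients are non-negative and sum to one. The same identity holds for $b_j^\circ$ and $B_s^\circ$. Uniformly in $w$, therefore,

$$\sum_j(1-\gamma_j)^2(b_j^\circ-b_j)=o\{Q(w)\}. \tag{C.8}$$

We have $L^\circ(w)=\bar k_tE^\dagger\|\mathcal E_t'x_t^\dagger-\zeta_t^\dagger\|^2$. By Lemmas 1, 3 and 6, (B.3) holds for $L^\circ$ when $|\cdot|_j$ is formed with the new weights. Step 2 of Proposition 1 then applies with these weights, using (C.8) and the third array in Lemma 4. As $Tl^5+\ln n=o(\rho)$, we obtain $L^\circ=\{1+o_p(1)\}R_{v^\circ}$ uniformly.

Since $\sum_{s,s'}w^{(s)}w^{(s')}\min(s,s')=\sum_{j\ge1}\gamma_j^2$, criterion (4.1) satisfies (B.2) with $R_{v^\circ}$ in place of $R$. The argument for Theorem 1(a), with $G=0$ and $\nu^\circ$ in place of $\nu$, proves the first claim.

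Finally, suppose that $\widehat w^F$ were also optimal for $L^\circ$. By Theorem 1, it would then minimize both $R_v$ and $R_{v^\circ}$ up to $o_p(\rho)$. By (C.5), both $vD_1-D_2$ and $v^\circ D_1-D_2$ would be $o_p(\rho)$. Since $|v-v^\circ|\ge c$, this forces $D_1+D_2=o_p(\rho)$, and (C.6) contradicts (C.7). ∎
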